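# Three-stage Evolution and Polynomial-time Equilibrium for SGD with Degenerate Critical Points and Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Wang (2022) proved that the spherical SDE model of scale-invariant SGD reaches a temporary equilibrium in time $O(1/\lambda_e)$, where $\lambda_e$ is the intrinsic learning rate. They assumed a Morse loss and isotropic noise, and conjectured that neither assumption is needed. We remove both. Let the loss be any real analytic function, and let the noise covariance be any Lipschitz, non-degenerate function of the state. Then, from every initial point, the law of the process is exponentially close in total variation to a mixture of local equilibria throughout a window $[\lambda_e^{-p},e^{c/\sqrt{\lambda_e}}]$. The sets of minima may have arbitrary singularities. A quartic example shows that no single exponent $p$ works for all losses. Thus the conjecture is false with the time $O(1/\lambda_e)$, and true in this class with a polynomial time.

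## 1. Introduction

### 1.1. Background and motivation

The Fast Equilibrium Conjecture of Li et al. (2020) predicts that a normalized network trained by SGD equilibrates in time $O(1/\lambda_e)$. Wang & Wang (2022, Theorem 4.6) explained this by a local equilibrium. Suppose the loss is Morse and the noise is isotropic. For initial points outside a set of volume $\epsilon$, they show that the law is $\epsilon$-close to the Gibbs measure of one basin from time $C/\lambda_e$ until an exponentially large time. Their Conjecture 6.3 asks for the same conclusion without the two assumptions.

Later work relaxes the assumptions in two ways.

*General noise, regular minima.* Li, Wang & Yu (2022) and Li, Wang & Wang (2024) obtain mixing on the scale $\widetilde O(1/\lambda_e)$ with state-dependent noise. They use the limiting diffusion of Katzenberger (1991) and Li, Wang & Arora (2022). It requires a smooth manifold of minima with non-degenerate normal Hessian.

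*Isotropic noise, general minima.* The process is then reversible, and spectral gap bounds with polynomial prefactors go back to Holley et al. (1989). Gong et al. (2025) give a sharper bound under a local Polyak–Łojasiewicz condition. For singular analytic wells, Larsson (2026) derives a candidate limiting dynamics and Wang & Zhu (2026) prove an Eyring–Kramers formula. These last two papers both leave general noise open.

When the minima are singular and the noise is anisotropic, the only general estimates we know come from large deviations (Freidlin & Wentzell, 2012). They do not resolve times below $e^{o(1/\sqrt{\lambda_e})}$.

### 1.2. Mathematical tools and our goal

Our goal is a polynomial mixing time with both difficulties present. There is then no explicit invariant measure and no smooth manifold to project onto. We use Itô's formula instead, with test functions that have bounded Hessian and whose gradients barely change the loss.

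Lipschitz vector fields tangent to a singular set, with $|vf|\le C|f|$ for given functions $f$, are due to Mostowski (1985) and Parusiński (1994). Drusvyatskiy & Larsson (2015) construct $C^1$ functions with gradients tangent to a stratification. Theorem A.3 builds on both ideas. It adds a small error term that can be summed over dyadic scales, and this is what makes the final bound polynomial. Following a trajectory from stratum to stratum is familiar from the analysis of subgradient methods (Davis et al., 2020; Lai & Song, 2025; Chzhen & Schechtman, 2026).

### 1.3. Our contributions

(1) We prove local mixing in total variation in polynomial time, with no non-degeneracy condition on the loss and no isotropy of the noise (Theorem 3.5). No initial points are excluded, and the error is exponentially small.

(2) We prove Arrhenius-type estimates for this non-reversible diffusion that remain effective for barriers as low as $\sqrt{\lambda_e}\log(1/\lambda_e)$ (Theorem 3.6).

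(3) We show that the exponent must be allowed to grow (Theorem 4.1). This disproves Conjecture 6.3 of Wang & Wang (2022) in its literal form.

### 1.4. Limitations

Like the theorem we extend, our results concern the spherical SDE at constant effective learning rate. The noise must have full rank and the loss must be subanalytic. The exponent $p$ is not explicit, so for regular minima the earlier results give a better rate.

## 2. Preliminaries

### 2.1. SDE model

Let $\mathbb S=\mathbb S^{d-1}$ and $n=d-1\ge1$. Let $L$ be a scale-invariant loss, and let $\Sigma(x)$ be the noise covariance, so that $\Sigma(x)x=0$. Fix $\sigma>0$ and put $\zeta=\sqrt{2\lambda_e}/\sigma$. In ambient Itô form, the spherical model of Wang & Wang (2022) is
$$d\overline W_t=-\zeta\big(\nabla L(\overline W_t)\,dt+\Sigma(\overline W_t)^{1/2}dB_t\big)-\tfrac12\zeta^2\operatorname{Tr}\Sigma(\overline W_t)\,\overline W_t\,dt .$$

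### 2.2. Linear time change

Put $\beta=\zeta\sigma^2/2\asymp\sqrt{\lambda_e}$ and $X_t=\overline W_{t/\zeta}$. The generator of $X$ is
$$\mathcal A=-\nabla L\cdot\nabla+\beta\sigma^{-2}\operatorname{Tr}(\Sigma\,\nabla^2_{\mathbb S}).$$
The time change only shifts the exponents in our statements. The appendices work with $X$.

## 3. Three-stage evolution

**Assumption 3.1.** $\Sigma$ is Lipschitz on $\mathbb S$ and positive definite on every tangent space.

**Assumption 3.2.** $L|_{\mathbb S}$ is real analytic or, more generally, $C^2$ and subanalytic.

### 3.1. Attracting basins

The critical set of $L$ has finitely many connected components, and $L$ is constant on each.

**Definition 3.3.** Let $Z_1,\dots,Z_m$ be the components that consist entirely of local minima. The basin $U_k$ is the set of points whose gradient flow trajectory tends to $Z_k$.

The basins need not have full measure. Fix an arbitrary point $z_k$ in each $Z_k$.

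### 3.2. Main theorems

*Assumptions 3.1 and 3.2 are in force, and $\lambda_e$ is sufficiently small. Constants may depend on $L$, $\Sigma$ and $\sigma$.*

**Stage 1: Descent.** The trajectory finds one of the prescribed points $z_k$, whatever singularities lie on the way.

**Theorem 3.4.** *There is $p_0$ such that, from every initial point, $X$ enters $\bigcup_kB(z_k,\beta^2)$ before time $\beta^{-p_0}$ with probability at least $1-e^{-1/\beta}$.*

Let $\pi_k(x)$ be the probability, starting from $x$, that the first of these balls to be entered is the $k$-th.

**Stage 2: Diffusion.** The following is our main result.

**Theorem 3.5.** *There are constants $p,c,C>0$ and probability measures $\mu_k=\mu_k^{(\beta)}$ supported in $U_k$ with the following properties.*

*(i) For every initial distribution $\nu$ and all $t\in[\lambda_e^{-p},e^{c/\sqrt{\lambda_e}}]$,*
$$\operatorname{dist}_{\rm TV}\Big(\operatorname{Law}(\overline W_t),\ \sum_{k=1}^m\Big(\int\pi_k\,d\nu\Big)\mu_k\Big)\le e^{-c/\sqrt{\lambda_e}}.$$

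*(ii) On each compact set $K\subset U_k$ we have $\pi_k\ge1-e^{-c_K/\sqrt{\lambda_e}}$, for some $c_K>0$ and all small $\lambda_e$.*

*(iii) $\mu_k\{L\ge L(Z_k)+h\}\le\beta^{-C}e^{-ch/\beta}$ for all $h>0$, and $\int\operatorname{dist}(x,Z_k)\,d\mu_k\to0$ as $\beta\to0$.*

*(iv) If $\Sigma=\sigma^2\mathrm{Id}$ on tangent spaces, then (i) also holds with $\mu_k$ replaced by the Gibbs measure proportional to $\mathbf 1_{U_k}e^{-L/\beta}$.*

Both theorems rest on the following estimates.

**Theorem 3.6.** *(a) For every initial point and all $h,T>0$,*
$$\mathbb P\big(L(X_{t'})-L(X_t)\ge h\text{ for some }t<t'\le T\big)\le(1+T)^3\beta^{-C}e^{-ch/\beta}.$$

*(b) Fix $\ell_*\in\mathbb R$. There is $C$ with the following property. Let $H\ge\beta\log(1/\beta)$, and let $x,y$ lie in one component of $\{|L-\ell_*|\le H\}$. Then the hitting time $\tau$ of $B(y,\beta^2)\cup\{L\le\ell_*-H\}$ satisfies*
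$$\mathbb E_xe^{-\beta\tau}\ge e^{-CH/\beta}.$$

**Stage 3: Tunneling.** The stationary law gives mass more than $1/2$ to at most one basin. A process started in a compact subset of any other basin therefore stays at distance at least $1/2-o(1)$ from stationarity throughout the window of Theorem 3.5. So the second and third stages remain separated when $m\ge2$.

## 4. An example

Let $d\ge8$ be even, and write $x=(x_0,x_1,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Take isotropic noise and
$$L(x)=(|y|^2-x_1^2)^2\quad\text{on }\mathbb S.$$
The minima form one connected set $Z_1=\{L=0\}$, with basin $U_1=\{L<1\}$. The two halves of $Z_1$ meet only at the poles $x_0=\pm1$.

**Theorem 4.1.** *There are non-empty open sets $O,O'\subset U_1$ with the following property. Let $p<(d+2)/8$ and let $\lambda_e$ be small. For all $t\le\lambda_e^{-p}$, the laws of $\overline W_t$ started at any point of $O$ and at any point of $O'$ are at total variation distance at least $1/2$.*

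Hence the time $O(1/\lambda_e)$ fails already for $d=8$, even after a set of initial points of small volume is discarded.

## 5. Discussions

A connected set of minima can contain bottlenecks. Theorem 3.5 shows that they cost at most a power of $\lambda_e$, for any admissible noise. Two questions remain.

**Question 5.1.** What is the best exponent $p$, and how does it depend on $\Sigma$?

**Question 5.2.** Does Theorem 3.5 hold for rank-deficient noise under a bracket condition?

## A. Construction of test functions

Balls are closed and Euclidean. The distance to the empty set is $4$ by convention. The constants $c,C,\alpha>0$, and those implicit in $\lesssim$, may change from line to line. They never depend on $\beta$, on $\epsilon$, or on the parameter of a definable family.

### A.1. Facts from subanalytic geometry

"Definable" means globally subanalytic. We use analytic cell decomposition and the following facts. For the first two, see van den Dries & Miller (1996).

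**(H) Hardt triviality.** Let $E_q$ be a definable family of sets, with a point $b$ among the parameters $q$. There are finitely many definable functions of $q$, called bifurcation values, such that $x\mapsto|x-b|$ is a trivial fibration of $E_q$ over every interval that avoids them.

**(L) Short paths.** Two points in one component of $E_q$ are joined in $E_q$ by a path of length at most $C\operatorname{diam}E_q$. Indeed, triviality and triangulation give a definable family of connecting paths, and their coordinates have boundedly many monotone pieces.

**(P) Preparation** (Parusiński, 1994; Lion & Rolin, 1997; stated in Cluckers & Miller, 2011, Theorem 2.4). Given finitely many definable sets and functions in the variables $(x,y)\in\mathbb R^m\times\mathbb R$, there is a compatible finite partition into graphs $y=g(x)$ and bands. Each band has a centre $\theta(x)$ whose graph it avoids, with $|\theta|\lesssim|y|$. On the band, each given function is a monomial $b(x)|y-\theta(x)|^\nu$ times a unit. A unit is an analytic function of finitely many bounded monomials that does not vanish on the closure of their range.

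### A.2. Lifting vectors

A *system* $\mathcal F$ is a finite partition of a Euclidean space into definable analytic manifolds, called strata, together with finitely many definable functions that are analytic on each stratum. Any finite collection of definable sets and functions can be included in a system.

For $0<\epsilon\le1$, write $a\approx_\epsilon a'$ if $\epsilon\le a/a'\le1/\epsilon$. Let $v$ be a vector tangent to a stratum, and let $vf$ denote the derivative of $f$ along $v$. Define $\|v\|_{\mathcal F,\epsilon}$ as the least $K$ such that, for all $f\in\mathcal F$,
$$|vf|\le K|f|,\qquad\text{and}\qquad|vf|\le K\epsilon|f|\ \text{ if }|f|\approx_\epsilon1.$$
For other vectors set $\|v\|_{\mathcal F,\epsilon}=\infty$. We call $v$ *$\epsilon$-steady* if $\|v\|_{\mathcal F,\epsilon}\lesssim1$.

Steadiness persists when $\epsilon$ increases, and it implies $|vf|\lesssim\epsilon$ wherever $|f|\lesssim1$. Also $\|v\|_{\mathcal F,\epsilon}\le\|v\|_{\mathcal F,1}/\epsilon$, so in proofs we may assume that $\epsilon$ is small.

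**Lemma A.1.** *For every system $\mathcal F$ in $(x,y)\in\mathbb R^m\times\mathbb R^l$ there are a system $\mathcal G$ in $x$ and $\alpha>0$ with the following properties.*

*(a) If $v$ is $\epsilon$-steady for $\mathcal G$ at $x$, then for every $y$ some lift $(v,\dot y)$ is $\epsilon^\alpha$-steady for $\mathcal F$ at $(x,y)$.*

*(b) If $l=1$, then $\mathcal G$ contains positive functions $a_1,\dots,a_N$ and their ratios, for which the following holds. Suppose $y>0$, $|w|\lesssim1$, and $|w-v\log a_i|\lesssim\epsilon$ whenever $y\approx_\epsilon a_i$. Then the lift can be chosen with $|\dot y-wy|\lesssim\epsilon^\alpha y$.*

*(c) If $l=1$, there are finitely many definable functions $\theta_i$ with $\|(0,1)\|_{\mathcal F,1}\lesssim1/\min_i|y-\theta_i(x)|$.*

*Proof.* By iteration we may take $l=1$. Apply (P). Part (c) follows by differentiating in $y$, with the centres and the graph functions as the $\theta_i$.

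On a band put $\tau=|y-\theta|$. A non-zero monomial with $\nu\ne0$ has the form $\pm(\tau/a(x))^\nu$. Let the $a_i$ be all these functions $a$, all $|\theta|$, all $|g|$, and the constant $1$, with zero values replaced by $1$. Let $\mathcal G$ contain the bases of the cells, the $a_i$ and their ratios, all centres, graph functions and coefficients, and all $f(x,g(x))$ for $f\in\mathcal F$. On a graph, $\dot y=vg$ satisfies (a) and (b).

On a band put $w_i=v\log a_i$. In case (b), add $a_0=y$ and $w_0=w$. Then $|w_i|\lesssim1$, and $|w_i-w_j|\lesssim\epsilon$ when $a_i\approx_\epsilon a_j$. Let $j$ minimize $|\log(\tau/a_j)|$, and choose $\dot y$ so that $\dot\tau=w_j\tau$.

The logarithmic derivative of $(\tau/a_i)^\nu$ is $\nu(w_j-w_i)$. It is bounded, and it is $O(\epsilon)$ if $\tau\approx_{\sqrt\epsilon}a_i$. Thus the lift is $\epsilon^\alpha$-steady for all the monomials. Bounded monomials then have derivative $O(\epsilon^\alpha)$, and so do the units. This gives (a), after decreasing $\alpha$.

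For (b), write
$$\dot y-wy=(v\theta-w\theta)+(w_j-w)(y-\theta),$$
and recall that $|\theta|,\tau\lesssim y$. The first term is $O(\epsilon y)$, because either $|\theta|<\epsilon y$ or $|\theta|\approx_\epsilon y$. The second is $O(\sqrt\epsilon\,y)$, because either $\tau<\sqrt\epsilon\,y$ or $\tau\approx_{\sqrt\epsilon}a_0$. ∎

### A.3. Sheets

A *$k$-sheet* is a set $\Gamma\subset\mathbb S$ which, after a permutation of coordinates, is the graph of an analytic map $\phi(\xi)$ over an open set $U\subset\mathbb R^k$, with $|D\phi|\le C$. It may be disconnected. Put $\partial\Gamma=\overline\Gamma\setminus\Gamma$. For $x=(\xi,\phi(\xi))$ we have $\operatorname{dist}(x,\partial\Gamma)\asymp\operatorname{dist}(\xi,\partial U)$.

Up to sets of dimension less than $k$, a definable family of subsets of $\mathbb S$ of dimension at most $k$ is a finite disjoint union of definable families of $k$-sheets. To see this, split according to the coordinate projection with the largest Jacobian on the tangent plane, and take a cell decomposition.

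**Lemma A.2.** *Let $\Gamma_q$ be a definable family of $k$-sheets, $\mathcal F$ a system in $(q,x)$, and $j$ an integer. After deleting a definable family of closed sets of dimension less than $k$, each component of $\Gamma_q$ lies in one stratum, and*
$$|\partial_\xi^\gamma f|\lesssim|f|\operatorname{dist}(x,\partial\Gamma_q)^{-|\gamma|}\qquad(f\in\mathcal F,\ |\gamma|\le j).$$

*Proof.* Delete the points near which $\Gamma_q$ is not contained in one stratum. Apply Lemma A.1(c), in each coordinate $\xi_l$, to the functions $\partial^\gamma f$ with $|\gamma|<j$. Then delete the closures of the hypersurfaces $\xi_l=\theta_i$. ∎

We always include the entries of $D_\xi\phi$ in $\mathcal F$. If $x\in\Gamma_q$ and $r\le\operatorname{dist}(x,\partial\Gamma_q)$, then $\Gamma_q\cap B(x,cr)$ lies in a graph over a ball, of curvature $O(1/r)$. Moreover,
$$\|(0,e)\|_{\mathcal F,1}\lesssim|e|/r\qquad(e\in T_x\Gamma_q).\tag{1}$$

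Applying the lemma for $k=n,n-1,\dots,0$ gives a *filtration* by compact definable sets
$$\mathbb S=S_n\supset\dots\supset S_0\supset S_{-1}=\emptyset.$$
Here $S_k\setminus S_{k-1}$ is covered by boundedly many disjoint $k$-sheets in $S_k$, which satisfy the lemma and have $\partial\Gamma\subset S_{k-1}$. The system used at stage $k$ may depend on $S_k$ and on its decomposition into sheets. We write $\delta_k=\operatorname{dist}(\cdot,S_k)$.

### A.4. Lifting to gradient fields

**Theorem A.3.** *For every system $\mathcal F$ in $(q,y)\in\mathbb R^m\times\mathbb R^d$ there are a system $\mathcal G$ in $q$ and $\alpha>0$ with the following property. If $u$ is $\epsilon$-steady for $\mathcal G$ at $q$, there is $\chi\in C^{1,1}(\mathbb R^d)$ with $\operatorname{Lip}\nabla\chi\lesssim1$ such that $(u,\nabla\chi(y))$ is $\epsilon^\alpha$-steady for $\mathcal F$ at $(q,y)$, for all $y\in\mathbb S$.*

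*Proof.* Consider a definable family of compact sets $F_q$ with $0\in F_q\subset\mathbb S\cup\{0\}$. We prove the following statement, which gives the theorem when $F_q=\mathbb S\cup\{0\}$.

*For every $\mathcal F$ and every $j\ge2$ there are $\mathcal G$ and $\alpha$ such that each $\epsilon$-steady $u$ admits $\chi\in C^{1,1}(\mathbb R^d)$ with:*

1. *$\chi$ is $C^j$ off $F_q$, and $|D^i\chi|\lesssim\operatorname{dist}(\cdot,F_q)^{2-i}$ for $2\le i\le j$;*
2. *for every $y$ there is $v$ with $|\nabla\chi(y)-v|\lesssim\epsilon^\alpha\operatorname{dist}(y,F_q)$ such that $(u,v)$ is $\epsilon^\alpha$-steady for $\mathcal F$ at $(q,y)$.*

Write $F$ as the union of $\{0\}$, a compact set of dimension less than $k$, and the closures of $l$ families of $k$-sheets. We use lexicographic induction on $(k,l)$, and treat the base case $F=\{0\}$ at the end.

Let $F=F''\cup\overline\Gamma$, where $\Gamma$ is the last sheet. Deleting a lower-dimensional set from $\Gamma$ does not change $\overline\Gamma$. After any such deletion, the induction hypothesis applies to $F'=F''\cup\partial\Gamma$.

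*Step 1: choice of systems.* Consider the system in $(q,x,s,y)$ generated by $\mathcal F(q,y)$ and the coordinates of $(y-x)/s$. Apply Lemma A.1(a) to $y$, and then Lemma A.1(b) to $s$. We get a system $\mathcal F_1\supset\mathcal F$ in $(q,x)$ and functions $a_1,\dots,a_N$ with this property:

**(E)** Let $(u,v)$ be $\kappa$-steady for $\mathcal F_1$ at $(q,x)$, and let $z\ne0$. Suppose $|w|\lesssim1$, and $|w-(u,v)\log a_i|\lesssim\kappa$ whenever $|z|\approx_\kappa a_i$. Then some $v'=v+wz+O(\kappa^\alpha|z|)$ makes $(u,v')$ $\kappa^\alpha$-steady for $\mathcal F$ at $(q,x+z)$.

Decompose $(q,\xi)$-space into cells on which $\phi$ and the restrictions of the $a_i$ to $\Gamma$ are analytic. Delete from each $\Gamma_q$ the closures of the lower-dimensional fibres of cells. Enlarge $\mathcal F_1$ to $\mathcal F_2$ by adding the graphs of $\phi$ over the remaining cells, and the functions $\partial_\xi^\gamma\phi$ and $\partial_\xi^\gamma\log a_i$ for $1\le|\gamma|\le j+1$. Apply Lemma A.2 to $\Gamma$ and $\mathcal F_2$, with order $j+1$. This fixes $F'$.

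By Lemma A.1(a), choose $\mathcal F_3\supset\mathcal F_2$ in $(q,y)$ whose steady vectors lift to vectors at $(q,y,x)$ that are steady for
$$\mathcal F_2(q,x),\qquad|y-x|,\qquad(y-x)/|y-x|,\qquad|y-x|/a_i(q,x).$$

Apply the induction hypothesis to $F'$, $\mathcal F_3$ and $j+2$. Call the resulting function $\chi'$, and put $Y=\nabla\chi'$ and $\delta=\operatorname{dist}(\cdot,F'_q)$. Let $\eta$ be a power of $\epsilon$ such that property 2 for $\chi'$, and the lifts just described, hold with accuracy $\eta$.

*Step 2: the normal defect.* Let $x\in\Gamma_q\setminus F'_q$. Split vectors as $v=(v^1,v^2)$ according to the graph coordinates, and put
$$\mathcal T_x=\{v:v^2=(u,v^1)\phi\}.$$
This is a translate of $T_x\Gamma_q$, and it contains every $v$ for which $(u,v)$ is steady for $\mathcal F_2$. Let $V(x)$ be the orthogonal projection of $Y(x)$ onto $\mathcal T_x$, and put $E=Y-V$. Property 2 gives $|E|\lesssim\eta\delta$. Together with (1), it also shows that $(u,V)$ is $\eta$-steady for $\mathcal F_2$.

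Put $w_i=(u,V)\log a_i$ for $i\ge1$. Let $P^\perp$ be the projection onto the normal space of $\Gamma_q$ in $\mathbb R^d$, and put $w_0=\operatorname{Tr}(P^\perp D^2\chi')/(d-k)$. Let $a_0\asymp\delta$ be a regularized distance to $F_q'$ (Stein, 1970, Ch. VI). For $|\gamma|\le j$ we claim that
$$|\partial^\gamma E|\lesssim\delta^{1-|\gamma|},\qquad|\partial^\gamma w_i|\lesssim\delta^{-|\gamma|}.\tag{2}$$

Indeed, $E$ is a smooth matrix function of $D_\xi\phi$ applied to $Y^2-(u,Y^1)\phi$. Expand by Leibniz' rule. Terms in which $Y$ is differentiated are bounded by property 1 and Lemma A.2. The remaining term is $(u,Y^1)\partial^\gamma\phi$ with $|\gamma|\geq1$. Replacing $Y$ by $V$ changes it by $O(\delta^{1-|\gamma|})$, and steadiness then bounds it by $C|\partial^\gamma\phi|\lesssim\delta^{1-|\gamma|}$. The same argument applies to $w_i$ for $i\ge1$. The bound for $w_0$ follows from property 1.

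Interpolating between $|E|\lesssim\eta\delta$ and (2) gives $|\partial E|\lesssim\eta^{1/2}$.

*Step 3: the normal Hessian is almost scalar.* Let $e$ be a unit vector, and put $y=x+\eta^{1/2}\delta e$. Lift the vector given by property 2 at $y$ to $(q,y,x)$. We get $v\in\mathcal T_x$ and a bounded number $w$, the logarithmic derivative of $|y-x|$, such that
$$Y(y)=v+w(y-x)+O(\eta\delta).$$
Put $M=D^2\chi'(x)$. Taylor's formula gives
$$V(x)-v+\eta^{1/2}\delta(Me-we)=O(\eta\delta).\tag{3}$$
Hence $P^\perp Me=wP^\perp e+O(\eta^{1/2})$, where $w$ depends on $e$.

Taking $e$ tangent, and using the symmetry of $M$, shows that both off-diagonal blocks of $M$ are $O(\eta^{1/2})$. Taking $e$ normal shows that every normal vector is an approximate eigenvector of the normal block. Testing on sums of two eigenvectors, we see that its eigenvalues differ by $O(\eta^{1/2})$. Therefore
$$Mz=w_0z+O(\eta^{1/2}|z|)\qquad(z\perp T_x\Gamma_q),\tag{4}$$
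and $w=w_0+O(\eta^{1/2})$ for normal $e$.

By (3), $|V-v|\lesssim\eta^{1/2}\delta$. So (1) gives $(u,v)\log a_i=w_i+O(\eta^{1/2})$. If $a_i\approx_{\eta^{1/3}}a_0$, then $|y-x|\approx_\eta a_i$, and steadiness gives $w=(u,v)\log a_i+O(\eta)$. Put $\kappa=\eta^{1/9}$. Since $\mathcal F_1$ contains the ratios $a_i/a_{i'}$ for $i,i'\ge1$, we conclude that
$$|w_i-w_{i'}|\lesssim\kappa^3\quad\text{whenever }a_i\approx_{\kappa^3}a_{i'}\qquad(0\le i,i'\le N).\tag{5}$$

*Step 4: the correction.* Define
$$w(x,s)=\frac{\sum_{i=0}^Nw_i\omega_i}{\sum_{i=0}^N\omega_i},\qquad\omega_i=\Big(\frac s{a_i}+\frac{a_i}s\Big)^{-1}.$$
By (2), $|\partial_\xi^\gamma\partial_s^lw|\lesssim\delta^{-|\gamma|}s^{-l}$. Suppose $s\approx_\kappa a_i$. Then $\omega_i\ge\kappa/2$, while $\omega_{i'}\le\kappa^2$ unless $a_{i'}\approx_{\kappa^3}a_i$. So (5) gives
$$w=w_i+O(\kappa),\qquad s\,\partial_sw=O(\kappa)\qquad\text{if }s\approx_\kappa a_i.\tag{6}$$

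Use tubular coordinates $y=x+z$, with $z\perp T_x\Gamma_q$ and $|z|\le c\,a_0(x)$. Let $\psi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$\chi(y)=\chi'(y)+\psi\Big(\frac{|z|}{\kappa a_0(x)}\Big)\Big[-E(x)\cdot z+\tfrac12\big(w(x,|z|)-w_0(x)\big)|z|^2\Big].$$

In the tube $|z|\le2\kappa a_0$ we have $\operatorname{dist}(y,F_q)=|z|$. Where the cut-off varies, $|E|\lesssim\kappa|z|$ and $w-w_0=O(\kappa)$. Hence (2) gives property 1. The correction is $C^1$ across $\Gamma_q$, is $O(\delta^2)$, and has gradient $O(\delta)$. It therefore extends by zero to a $C^{1,1}$ function.

By (2), (4) and (6), inside the tube
$$\nabla\chi(y)=V(x)+\big(w+\tfrac12s\,\partial_sw\big)z+O(\kappa|z|),\qquad s=|z|.$$
So (6) and (E) give property 2 there. Outside the tube, $\chi=\chi'$ and $\operatorname{dist}(y,F_q)\gtrsim\kappa\delta(y)$. The old error $O(\eta\delta)$ is then $O(\kappa\operatorname{dist}(y,F_q))$. This completes the inductive step.

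*Base case.* Construct $\mathcal F_1$ as in Step 1. Choose $\mathcal G$ by restricting $\mathcal F_1$ to $x=0$, so that $(u,0)$ is $\epsilon$-steady at $(q,0)$. Define $w(s)$ as in Step 4, with $w_i=(u,0)\log a_i$ and without the index $0$. Then (6) holds with $\kappa=\epsilon^{1/3}$. By (E), the function $\chi(y)=\frac12w(|y|)|y|^2$ has both properties. ∎

**Corollary A.4.** *All the functions $\chi$ below satisfy $\chi(b)=0$ and $\operatorname{Lip}\nabla\chi\lesssim1$.*

*(a) There is a system $\mathcal G_0$ in $(b,\ell)\in\mathbb R^d\times\mathbb R$ such that, if $b\in\mathbb S$ and $\|(e,\dot\ell)\|_{\mathcal G_0,1}\le1$, some $\chi$ satisfies*
$$\nabla\chi(b)=e,\qquad|\nabla\chi\cdot\nabla L-\dot\ell|\lesssim|L-\ell|\ \text{ on }\mathbb S.$$
*There are definable functions $\phi_1=L,\phi_2,\dots,\phi_N$ with $\|(0,1)\|_{\mathcal G_0,1}\lesssim1/\min_i|\ell-\phi_i(b)|$.*

*(b) Fix $\ell_*$. There are finitely many definable functions $\rho_i(b,h)$ with the following property. If $s\not\approx_\epsilon\rho_i(b,h)$ for all $i$, some $\chi$ satisfies, on $\mathbb S$,*
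$$|\nabla\chi(x)-(x-b)|\lesssim\epsilon^\alpha s\ \text{ if }|x-b|\le10s,\qquad|\nabla\chi\cdot\nabla L|\lesssim\epsilon^\alpha h\ \text{ if }|L-\ell_*|\le h.$$

*Proof.* For (a), apply Theorem A.3 with $\epsilon=1$ to $L(y)-\ell$ and the coordinates of $y-b$. Then apply Lemma A.1(c) in the variable $\ell$.

For (b), apply Theorem A.3 to $(L(y)-\ell_*)/h$ and the coordinates of $(y-b)/s$, with $q=(b,h,s)$. Lemma A.1(b), with $v=0$ and $w=1$, supplies the $\rho_i$ and an $\epsilon^\alpha$-steady vector $u=(0,0,\dot s)$ with $\dot s=s(1+O(\epsilon^\alpha))$. ∎

## B. Proof of Theorem 3.6(a)

### B.1. A pathwise inequality

By mollification, Itô's formula holds for $\chi\in C^{1,1}$ in the form
$$d\chi(X)=-\nabla\chi\cdot\nabla L\,dt+dM+O\big(\beta(\operatorname{Lip}\nabla\chi+|\nabla\chi|)\big)dt,\qquad d\langle M\rangle\asymp\beta|\nabla_{\mathbb S}\chi|^2dt.\tag{7}$$

Let $\mathcal Q$ be the set of tuples $(b,\ell,e,\dot\ell)$ as in Corollary A.4(a) with $|\ell|\le1+\max|L|$. We add the coordinate functions to $\mathcal G_0$, so that $\mathcal Q$ is bounded. For a time interval $I=[t,t']$ put $D=\beta^2+\operatorname{diam}X(I)$.

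**Lemma B.1.** *Let $\beta\le g\le1$. Outside an event of probability $(1+T)^3\beta^{-C}e^{-g/\beta}$, the following holds for all tuples in $\mathcal Q$, all $s\ge\beta^2$, all $w$ and all $I\subset[0,T]$. If $|X-b|\le s$ and $|L(X)-\ell|\le w$ on $I$, then*
$$\big|e\cdot(X_{t'}-X_t)+\dot\ell\,|I|\big|\lesssim sD+(w+g)|I|+(|e|+s)\sqrt{g|I|}.\tag{8}$$

*Proof.* Apply (7) to the function of Corollary A.4(a). Its increment is $e\cdot(X_{t'}-X_t)+O(sD)$. The drift contributes $-\dot\ell|I|+O((w+\beta)|I|)$. The quadratic variation is $O(\beta(|e|+s)^2|I|)$. The exponential martingale inequality gives
$$\mathbb P\big(|\Delta M|\ge\sqrt{2Vg/\beta},\ \Delta\langle M\rangle\le V\big)\le2e^{-g/\beta}.$$
Take a union bound over a $\beta^{10}$-net in $\mathcal Q$, over $t,t'\in\beta^{10}\mathbb Z$, and over dyadic $V\in[\beta^{20},C(1+T)]$.

On each grid interval, $X$ moves by at most $\beta^4$, except with probability $Ce^{-c/\beta^3}$. The errors from both discretizations are absorbed by $sD+g|I|$. ∎

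The rest of this appendix is deterministic and assumes (8).

**Lemma B.2.** *Suppose $D\ge\beta^{3/2}$ and $|L(X)-\ell|\le w$ on $I$, where $w\ge g$ and $\ell\in L(\mathbb S)$.*

*(a) $D^2\lesssim w|I|$.*

*(b) If also $X(I)\subset B(b,s)$ with $b\in\mathbb S$, $\min_i|\ell-\phi_i(b)|\ge\theta$ and $w\le c\theta$, then $|I|\lesssim ws^2/\theta^2$ and $D\lesssim ws/\theta$.*

*Proof.* (a) Take a filtration for $\mathcal G_0$ with parameter $\ell$, having at most $N'$ sheets at each stage. Put $m_k=\min(D,\max_I\delta_k(X))$. Then $m_n=0$. Also $m_0\gtrsim D$, because $S_0$ has boundedly many points.

Fix a small constant $\epsilon$. Let $k\ge1$ be the least index with $m_k\le\epsilon^2m_{k-1}$, and put $m=m_{k-1}\gtrsim\epsilon^{2n}D$. The path stays within $\epsilon^2m$ of $S_k$, and it contains a point $x$ with $\delta_{k-1}(x)\ge m$.

Some subpath in $B(x,N'\epsilon m)$ contains points at distances $0,\epsilon m,\dots,N'\epsilon m$ from $x$. Two of these have their nearest points in $S_k$ on the same sheet $\Gamma$. Let $b$ be one of these nearest points. The difference of the two path points has length at least $\epsilon m$, and it lies within $C\epsilon^2m$ of $T_b\Gamma$.

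Let $e\in T_b\Gamma$ have length $cm$ and the direction of the tangential part of this difference. By (1), we may apply (8) with $\dot\ell=0$. This gives
$$c\,\epsilon m^2\le C\big(\epsilon^2m^2+w|I|+m\sqrt{w|I|}\big),$$
with $c,C$ independent of $\epsilon$. For small $\epsilon$ this proves (a).

(b) Apply (8) with $e=0$ and $\dot\ell=c\theta$. Using (a) and absorbing the term $w|I|$, we get $\theta|I|\lesssim s\sqrt{w|I|}$. Both bounds follow. ∎

### B.2. The loss cannot climb

We show that, if $g\le\eta h$ for a small constant $\eta$, then $L(X)$ cannot rise by $h$. Theorem 3.6(a) then follows from Lemma B.1 with $g=\eta h$. The cases $\eta h<\beta$ and $h>\max L-\min L$ are trivial.

Fix a level $\ell_0$. A *climb of height $w$* is a time interval on which $L(X)$ goes from some $\ell$ to $\ell+w$ while staying in $[\ell,\ell+w]\subset[\ell_0,\ell_0+h]$. Since $L$ is Lipschitz, a climb of height at least $\beta$ has $D\ge\beta^{3/2}$.

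Take a filtration, with parameter $\ell_0$, for the functions $\phi_i-\ell_0$ and the pull-backs of $\mathcal G_0$ under the maps $b\mapsto(b,\phi_i(b))$. We prove the following by downward induction on $k$.

**Claim $k$.** *For each $a\in(0,1]$ there is $\eta>0$ such that, if $g\le\eta h$, no climb of height $ah$ stays in a ball $B(y,\delta_{k-1}(y)/2)$ with $y\in\mathbb S$.*

Claim $n+1$ is trivial because $\delta_n=0$. Claim $0$ with $a=1$ is our goal. Assume Claim $k+1$, suppose that such a climb exists, and put $r=\delta_{k-1}(y)$. We choose a small $\omega>0$ and then $\eta\le\omega^3$. Constants may depend on $a$, but not on $\omega$.

*A short climb.* Choose $\ell$ in the lower half of the range of the climb, at distance at least $ah/(5N)$ from all $\phi_i(y)$. Let $I$ be a sub-climb from $\ell$ to $\ell+\omega h$. By Lemma B.2(b),
$$|I|\lesssim\omega r^2/h,\qquad D\lesssim\omega r.\tag{9}$$
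By Claim $k+1$, we have $\delta_k<2D$ on $X(I)$.

Let $J$ be $N$ times the number of $k$-sheets. Let $\ell^{(j)}=\ell+j\omega h/(J+1)$ for $0\le j\le J$. Let $t_j$ be the last time in $I$ at level $\ell^{(j)}$, and let $b_j$ be a point of $S_k$ nearest to $X_{t_j}$. By (9), $\delta_{k-1}(b_j)\ge r/3$.

*Each $\ell^{(j)}$ is within $\omega^2h$ of some $\phi_i(b_j)$.* Suppose not, and put $\rho=\delta_k(X_{t_j})$. Since $\phi_1=L$, we have $\rho\gtrsim\beta$. Consider the climb of height $\omega^3h$ that starts at $t_j$. By Claim $k+1$ it leaves $B(X_{t_j},\rho/2)$. Stop it at that moment, and apply Lemma B.2(b) with centre $b_j$, $s=3\rho/2$ and $\theta=\omega^2h$. This gives $\rho\lesssim\omega\rho$, which is false for small $\omega$.

*Conclusion.* By pigeonhole, two indices $j<j'$ share both a sheet $\Gamma$ and a function $\phi=\phi_i$. Put $b=b_j$ and $b'=b_{j'}$. Then
$$\phi(b')-\phi(b)\gtrsim\omega h,\qquad|b'-b|\lesssim\omega r.$$
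For $k=0$ this is impossible, since $b=b'$. For $k\ge1$, Lemma A.2 applied to $\phi-\ell_0$ shows that, near $b$, the first and second derivatives of $\phi$ on $\Gamma$ are $O(h/r)$ and $O(h/r^2)$. The vectors $X_{t_j}-b$ and $X_{t_{j'}}-b'$ have length $O(\omega r)$. They are normal to $\Gamma$ at $b$ and $b'$, and the tangent planes at these points differ by $O(\omega)$. Hence
$$\nabla_\Gamma\phi(b)\cdot(X_{t_{j'}}-X_{t_j})\ge c\omega h-C\omega^2h.$$

Put $e=c(r^2/h)\nabla_\Gamma\phi(b)$ and $\dot\ell=e\cdot\nabla_\Gamma\phi(b)\ge0$. By (1) and the choice of filtration, $(b,\phi(b),e,\dot\ell)\in\mathcal Q$. On $[t_j,t_{j'}]$, the left side of (8) is at least $c\omega r^2$. By (9) and $g\le\omega^3h$, the right side is $O(\omega^2r^2)$. This is a contradiction for small $\omega$. ∎

## C. Proof of Theorem 3.6(b)

Put $f=L-\ell_*$ and $\Omega_h=\{x\in\mathbb S:|f(x)|\le h\}$. If an event $\mathcal E$ is decided at a stopping time $\tau$, we call $\mathbb E[e^{-\beta\tau};\mathcal E]$ its *discounted probability*. Lower bounds on discounted probabilities multiply under the strong Markov property.

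### C.1. Crossing many scales

Fix $b\in\mathbb S$ and a subspace $T\subset T_b\mathbb S$. Write $x-b=\xi+z$ with $\xi\in T$ and $z\perp T$. Define
$$\Phi^{\rm in}_s=\frac{|x-b|^2}{s^2},\qquad\Phi^{\rm out}_s=\Big(\frac{|x-b|^2-|\xi|^2}{s^2}-9\Big)^2+\frac{|\xi|^2}{s^2}.$$

A *step* at scale $s$ starts in $\{\Phi_s\le50\}$, and is completed if $X$ reaches $\{\Phi_s\le1\}$ before $\{\Phi_s\ge64\}$. An *inward chain* is a sequence of steps for $\Phi^{\rm in}$ in which $s$ is halved each time. An *outward chain* uses $\Phi^{\rm out}$ and doubles $s$. In both cases a completed step ends at a valid start for the next. Note that
$$\Phi_s^{\rm out}\le64\quad\text{implies}\quad s\le|x-b|\le9s\ \text{ and }\ |\xi|\le8|z|.\tag{10}$$

We say that a step has *error $\vartheta$ at level $h$* if there is a function $\widetilde\Phi$ on $B(b,10s)$ with $\operatorname{Lip}\nabla\widetilde\Phi\lesssim s^{-2}$ and
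$$|\widetilde\Phi-\Phi_s|+s|\nabla\widetilde\Phi-\nabla\Phi_s|\le\vartheta\ \text{ on }\mathbb S,\qquad|\nabla\widetilde\Phi\cdot\nabla L|\le\vartheta h/s^2\ \text{ on }\Omega_h.$$

**Lemma C.1.** *There are $\vartheta_0,M_0>0$ with the following property. Let $h\ge M_0\beta\log(1/\beta)$. Consider a chain with scales in $[\beta^2,c]$, started in $\Omega_{h/2}$, whose errors at level $h$ sum to at most $\vartheta_0$. With discounted probability at least $e^{-Ch/\beta}$, either the chain is completed inside $\Omega_h$ or $f(X)$ reaches $-h$.*

*Proof.* On $\{1\le\Phi_s\le64\}$ we have $|\nabla\Phi_s|\ge2/s$, and the component of $\nabla\Phi_s$ normal to $\mathbb S$ is $O(1)$. Put $\Psi=e^{-\lambda\widetilde\Phi}$ with $\lambda=C(1+\vartheta h/\beta)$. By (7), while $X$ is in this region and in $\Omega_h$, the drift of $\Psi(X)$ is at least
$$\Psi s^{-2}\big(c\beta\lambda^2-C\beta\lambda-\vartheta h\lambda\big)\ge\beta\Psi.$$
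So $e^{-\beta t}\Psi(X_t)$ is a submartingale there. By optional stopping, the discounted probability of completing the step or reaching $|f|=h$, before $\Phi_s$ reaches $64$, is at least
$$e^{-\lambda}(e^{-51\lambda}-e^{-63\lambda})\ge e^{-53\lambda}.$$

There are $O(\log(1/\beta))$ steps, so the product of these bounds is at least $\beta^Ce^{-C\vartheta_0h/\beta}$. Integrating Theorem 3.6(a) against $\beta e^{-\beta T}dT$ shows that reaching $f=+h$ has discounted probability at most $\beta^{-C}e^{-ch/\beta}$. This is less than half of the product if $\vartheta_0$ is small and $M_0$ is large. ∎

### C.2. Exceptional scales

We build a new filtration, starting from $S_n=\mathbb S$. Suppose $S_k$ has been decomposed into sheets. For $b$ on a sheet $\Gamma$ take $T=T_b\Gamma$, and put $\mathcal K_b=\{|\xi|\le8|z|\}$. The *exceptional scales* at $(b,h)$ are the numbers $\rho_i(b,h)$ of Corollary A.4(b), together with the bifurcation values (H) of the three families
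$$\Omega_h,\qquad\Omega_h\cap\{\xi=0\},\qquad\Omega_h\cap\mathcal K_b.$$

Apply (P) to these functions in the variable $h$. Call $h$ *generic for $b$* if it is at distance at least $ch$ from all the resulting centres and graphs. For small $c$, every interval $[h_1,2h_1]$ contains a generic level. At a generic level, each positive exceptional scale is comparable to $a(b)h^\nu$, for one of finitely many pairs $(a,\nu)$.

Define $S_{k-1}$ by applying Lemma A.2 to these functions $a$, to the distances $\operatorname{dist}(\cdot,\Gamma')$ to all $k$-sheets $\Gamma'$, and to $\mathcal G_0(\cdot,\ell_*)$. The filtration does not depend on $h$.

### C.3. Induction on the filtration

With $\tau$ as in Theorem 3.6(b), put
$$Q_H(x,y)=\inf_{x'\in\mathbb S\cap B(x,\beta^2)}\mathbb E_{x'}e^{-\beta\tau}.$$
This quantity decreases in $H$, and $Q_H(x,y)\ge Q_H(x,y')Q_H(y',y)$.

**Claim $k$.** *There is $C_k$ such that the following holds for $\beta\le1/C_k$ and $H\ge\beta\log(1/\beta)$. If $x$ and $y$ are joined by a path in $\Omega_H\cap B(y,\delta_{k-1}(y)/C_k)$, then $Q_H(x,y)\ge e^{-C_kH/\beta}$.*

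Claim $n+1$ is trivial. Claim $0$ implies Theorem 3.6(b), because by (L) a connecting path can be cut into boundedly many short pieces.

Assume Claim $k+1$, and suppose that Claim $k$ fails. Then there is a sequence of data with $\beta\to0$, in which $x_*$ and $y_*$ are joined in $\Omega_H\cap B(y_*,R)$ and
$$R=o(r),\quad r=\delta_{k-1}(y_*),\qquad(\beta/H)\log Q_H(x_*,y_*)\to-\infty.$$
All objects below are sequences, and $O$, $o$, $\ll$, $\asymp$ refer to the sequence.

Write $x\rightsquigarrow y$ if $Q_H(x,y)\ge e^{-O(H/\beta)}$. This relation is transitive. If it holds for every sequence $x$ chosen from a given sequence of sets, it holds uniformly on those sets, as one sees by choosing nearly worst points.

The relation holds if $x,y\in\Omega_{O(H)}$ and $|x-y|=O(\beta^2)$. To see this, apply Lemma C.1 to $O(1)$ inward steps centred at $y$, with $\widetilde\Phi=\Phi^{\rm in}$. We may therefore assume that $R\gg\beta^2$.

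By Lemma A.2, each of the functions $a(b)H^\nu$ and $\operatorname{dist}(b,\Gamma')$ varies by at most a factor $2$ on each $k$-sheet inside $B(y_*,\sqrt{Rr})$. After passing to a subsequence, there are finitely many scales
$$\beta^2=s_0\ll s_1\ll\dots\ll s_J=R$$
such that, on each such sheet, each of these functions is $O(s_0)$, or $\gg R$, or comparable to some $s_j$.

Call $s_j$ *passable* if $x\rightsquigarrow y$ whenever $x,y$ are within $O(R)$ of $y_*$ and are joined in $\Omega_{O(H)}$ by a path of diameter $O(s_j)$. The scale $s_0$ is passable. We show that if $s_j$ is passable, so is $s_{j+1}$. This gives $x_*\rightsquigarrow y_*$, a contradiction.

*Set-up.* Let $x,y$ be joined in $\Omega_{MH}$ by a path of diameter $O(s_{j+1})$, where $M\ge M_0$ is constant. Put $s_-=Ks_j$ and $s_+=s_{j+1}/K$, with $K$ a large constant depending on $M$. Consider the interval
$$\mathcal I=[s_-/\sqrt K,\ \sqrt K\,s_+].$$
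For $b\in S_k$ within $O(R)$ of $y_*$, it contains no distance $\operatorname{dist}(b,\Gamma')$. It also contains no exceptional scale at a generic level in $[MH,16MH]$.

By (L) and transitivity, we may assume that the path has diameter at most $s_+/C_{k+1}$. If $\delta_k(y)\ge s_+$, Claim $k+1$ applies. Otherwise let $b$ be a point of $S_k$ nearest to $y$, and let $\Gamma$ be its sheet. Then $y$ lies in the slice $\{\xi=0\}$, and the path lies in $B(b,2s_+)$. Choose levels $h\in[MH,2MH]$ and $h'\in[8MH,16MH]$ that are generic for $b$.

If $|y-b|\le3s_-$, put $y'=y$. Otherwise (H) gives a point $y'$ with $|y'-b|=3s_-$, joined to $y$ in $\Omega_h\cap\{\xi=0\}$ by a path with radii in $[3s_-,s_+]$.

*The errors are summable.* For $s\in[s_-/2,s_+]$, Corollary A.4(b) at level $h'$ gives a function $\chi$ with $\epsilon=K^{-1/2}(s_-/s+s/s_+)$. Let $(e_l)$ be an orthonormal basis of $T_b\Gamma$. By (1), Corollary A.4(a) applies to the vector $(cr\,e_l,0)$ at $(b,\ell_*)$. Dividing by $cr$, we get functions $\tilde\xi_l$ with
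$$\tilde\xi_l(b)=0,\quad\nabla\tilde\xi_l(b)=e_l,\quad\operatorname{Lip}\nabla\tilde\xi_l\lesssim1/r,\quad|\nabla\tilde\xi_l\cdot\nabla L|\lesssim|f|/r.$$
Define $\widetilde\Phi$ by substituting $2\chi$ for $|x-b|^2$ and $\tilde\xi$ for $\xi$ in $\Phi_s$. Its error at level $h'$ is $O(\epsilon^\alpha+s/r)$. Over dyadic $s$ these errors sum to $O(K^{-\alpha/2})+o(1)\le\vartheta_0$. So Lemma C.1 applies to both kinds of chain in this range of scales.

*Inward: $x\rightsquigarrow y'$.* Run an inward chain from scale $s_+$ to the first scale not exceeding $s_-$. If $f$ reaches $-h'$, the target set has been hit. If the chain is completed, its endpoint $x''$ lies in $B(b,s_-)$. The trajectory and the paths above join $x''$ to $y'$ in $\Omega_{h'}\cap B(b,8s_+)$.

By (H), this set retracts onto $\Omega_{h'}\cap B(b,3s_-)$. So $x''$ and $y'$ are joined in the smaller set, which has diameter $O(s_j)$. Passability of $s_j$ gives $x''\rightsquigarrow y'$, uniformly in $x''$.

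*Outward: $y'\rightsquigarrow y$.* Assume $y'\ne y$. We first check that
$$\delta_k(v)\ge|v-b|/20\qquad\text{for }v\in\mathcal K_b\text{ with }s_-\le|v-b|\le9s_+.\tag{11}$$
Put $t=|v-b|=o(r)$. The curvature bound for $\Gamma$ gives $t/10\le\operatorname{dist}(v,\Gamma)\le t$. A point $b'\in S_k$ within $t/20$ of $v$ would have $\operatorname{dist}(b',\Gamma)\in[t/20,2t]\subset\mathcal I$, which is excluded. This proves (11).

Since $\Phi^{\rm out}_{s_-}(y')=0$, we can run an outward chain from scale $s_-$ to the last scale not exceeding $|y-b|$. Suppose it is completed at $x''$. Then $|x''-b|\asymp|y-b|$. By (10), $x''$ is joined to $y$ in $\Omega_{h'}\cap\mathcal K_b$ with radii in $[s_-,9s_+]$.

By (H), the two points are also joined there with radii between $|y-b|$ and $|x''-b|$. By (L) and (11), such a path can be chosen so that it splits into $O(1)$ pieces to which Claim $k+1$ applies at level $h'$. Hence $x''\rightsquigarrow y$, uniformly in $x''$.

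Thus $x\rightsquigarrow y$, and $s_{j+1}$ is passable. ∎

## D. Proof of the descent stage

*Proof of Theorem 3.4.* Fix $b\in\mathbb S$. Let $\mathcal V$ be the finite set consisting of the numbers $\phi_i(b)$ and the critical values of $L$. Put $H=M\beta\log(1/\beta)$ and $w=cH$, with $c$ small and $M$ large.

*Between levels in $\mathcal V$.* By Appendix B, with probability at least $1/2$, inequality (8) holds on $[0,\beta^{-2}]$ with $g=\eta w$, and the loss never rises by $w$.

Suppose $\ell=L(X_t)$ is at distance more than $H/2$ from $\mathcal V$. Apply (8) with $e=0$, $\dot\ell\asymp H$ and $s=2$. It shows that $|L(X)-\ell|$ reaches $w$ within time $C/H$, and this must be a decrease. There can be at most $C/w$ consecutive decreases. So, starting from $x$, within time $C/H^2\le\beta^{-2}$ we have $|L(X)-\ell_*|\le H/2$ for some $\ell_*\in\mathcal V$ with $\ell_*\le L(x)+H/2$.

*At a level in $\mathcal V$.* Let $\mathcal C$ be the component of $\{|L-\ell_*|\le2H\}$ that contains the current point, and let $y$ minimize $L$ on $\mathcal C$.

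If $L(y)=\ell_*-2H$, then $B(y,\beta^2)\cap\mathbb S\subset\{L\le\ell_*-H\}$. Otherwise $y$ is a local minimum, so $L(y)=\ell_*$ for small $\beta$. Its critical component lies in the interior of $\mathcal C$ and consists of minimizers. It is therefore some $Z_k$, and we may take $y=z_k$.

In both cases, Theorem 3.6(b) shows that $X$ enters $\bigcup_kB(z_k,\beta^2)\cup\{L\le\ell_*-H\}$ within time $\beta^{-2}$, with probability at least $\beta^C-e^{-1/\beta}$.

Each repetition of these two phases either reaches one of the balls or lowers $\ell_*$. So, from every point, a ball is reached within time $C\beta^{-2}$ with probability at least $\beta^{C'}$. After $\lceil\beta^{-C'-1}\rceil$ attempts, the probability of failure is at most $e^{-1/\beta}$. ∎

## E. Proof of the diffusion stage

Let $P_t$ be the transition kernel of $X$, and let $\|\cdot\|$ denote total variation distance.

### E.1. Regularity bounds

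After rescaling space and time by $\beta$, the equation $\partial_tu=\mathcal Au$ is uniformly parabolic with bounded drift. The Hölder estimate and Harnack inequality of Krylov & Safonov (1980) give
$$\|P_t(x,\cdot)-P_t(x',\cdot)\|\lesssim\beta^\alpha\qquad(t\ge\beta,\ |x-x'|\le\beta^2),\tag{12}$$
and $P_{3\tau}\ge c\,P_\tau(I+P_\tau)/2$ for $\tau\in[\beta,2\beta]$.

We now follow the proof of the zero-two law (Foguel, 1976). Write
$$P_{3\tau}=c\,P_\tau\frac{I+P_\tau}2+(1-c)R,$$
where $R$ is a Markov kernel commuting with $P_\tau$. By the binomial formula, $\big(\frac{I+P_\tau}2\big)^i(I-P_\tau)$ has norm $O((1+i)^{-1/2})$. Expanding $P_{3\tau}^j$ then shows that $P_{3j\tau}(I-P_\tau)$ has norm $O(j^{-1/2})$.

Every $s\ge\beta$ is a multiple of some $\tau\in[\beta,2\beta]$, and a smaller $s$ is the difference of $s+\beta$ and $\beta$. Hence
$$\|P_{t+s}(x,\cdot)-P_t(x,\cdot)\|\lesssim(1+s/\beta)\sqrt{\beta/t}\qquad(s\ge0).\tag{13}$$

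### E.2. Non-escaping from a well

Choose $a>0$ so small that, for each $k$, the component of $\{L<L(Z_k)+2a\}$ containing $Z_k$ has no other critical points in its closure. This closure lies in $U_k$. Let $V_k$ be the corresponding component of $\{L<L(Z_k)+a\}$.

Put $T_0=\beta^{-p_0}$ and $T_*=e^{c/\beta}$, with $c$ small. By Theorem 3.6(a), the loss rises by $a/2$ before $T_*$ with probability at most $e^{-c/\beta}$. Combine this with Theorem 3.4. Outside an event of probability $\varepsilon=2e^{-c/\beta}$, a trajectory started in $V_k$ enters $B(z_k,\beta^2)$ before $T_0$, and then stays in $V_k$ until $T_*$.

### E.3. Proof of Theorem 3.5

Put $T_1=\beta^{-2p_0-3}$ and
$$\Delta(t)=\sup_{x,x'\in V_k}\|P_t(x,\cdot)-P_t(x',\cdot)\|.$$
Use the strong Markov property at the entrance time of $B(z_k,\beta^2)$, followed by (12) and (13). This gives $\|P_{T_1}(x,\cdot)-P_{T_1}(z_k,\cdot)\|=o(1)$ uniformly on $V_k$. So $\Delta(T_1)\le1/2$.

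Coupling two trajectories optimally at time $T_1$ gives $\Delta(t+T_1)\le\frac12\Delta(t)+2\varepsilon$. Therefore $\Delta(t)\lesssim\varepsilon$ for $t\ge T_2:=T_1/\beta$.

Define $\mu_k$ as $P_{T_*}(z_k,\cdot)$ conditioned on $V_k$. For $T_2\le t\le T_*$,
$$P_{T_*}(z_k,\cdot)=\int P_{T_*-t}(z_k,dx')\,P_t(x',\cdot),\qquad P_{T_*-t}(z_k,V_k)\ge1-\varepsilon.$$
It follows that
$$\|P_t(x,\cdot)-\mu_k\|\lesssim\varepsilon\qquad(x\in V_k,\ T_2\le t\le T_*).\tag{14}$$

*Part (i).* For any $x$, apply Theorem 3.4, the strong Markov property and (14). We get $\|P_t(x,\cdot)-\sum_k\pi_k(x)\mu_k\|\lesssim\varepsilon$ for $2T_2\le t\le T_*$. Integrate over $\nu$, undo the time change, and decrease $c$.

*Part (ii).* The gradient flow carries $K$ into a compact subset of $V_k$ in a fixed time. By Gronwall's inequality and the exponential martingale inequality, $X$ follows the flow within any fixed distance during this time, except with probability $e^{-c_K/\beta}$. Then §E.2 applies.

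*Part (iii).* Apply Theorem 3.6(a) from $z_k$ with $T=T_2$, and use (14). The term $O(\varepsilon)$ can be absorbed because only $h<a$ matters. The second assertion follows because $L>L(Z_k)$ on $\overline{V_k}\setminus Z_k$.

*Part (iv).* The Gibbs measure $\mu$ is now stationary. Let $\nu_k$ be $\mu$ conditioned on $V_k$. Then $\nu_kP_{T_2}\le\mu/\mu(V_k)$, and the right side equals $\nu_k$ on $V_k$. Since $\nu_kP_{T_2}(V_k)\ge1-\varepsilon$, we get $\|\nu_kP_{T_2}-\nu_k\|\le\varepsilon$. By (14), $\|\nu_k-\mu_k\|\lesssim\varepsilon$. Finally, $L\ge L(Z_k)+a$ on $U_k\setminus V_k$, so the mass of this set relative to $V_k$ is exponentially small. ∎

## F. Proof of Theorem 4.1

Write $d=2a+6$, $g=|y|^2-x_1^2$ and $\rho=|y|^2+x_1^2$. Then $L=g^2$ and $|\nabla_{\mathbb S}g|^2=4\rho-4g^2$. So the only critical points outside $\{L=0\}$ are the maxima, where $L=1$.

*The loss becomes small.* For $L\le1/4$ we have $\mathcal AL\le\rho(C\beta-8L)$. Since $\rho\ge\sqrt L$, it follows that $\mathcal A(L^{-1/2})\ge2$ on $\{C\beta\le L\le1/4\}$. The mean exit time from this region is thus $O(\beta^{-1/2})$.

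Put $T=\beta^{-1}(\beta\log^2(1/\beta))^{-a/2}$, and start in $\{L<1/8\}$. By Markov's inequality and Theorem 3.6(a), the following hold with probability $1-o(1)$:

- the loss never rises by $C\beta\log(1/\beta)$ before time $T$;
- $L(X_t)\lesssim\beta\log(1/\beta)$ for $\beta^{-3/4}\le t\le T$.

*A barrier at the poles.* The function $\psi=x_0^{2a}(x_1|y|)^{-a}$ is homogeneous of degree $0$, and $\nabla\psi\cdot\nabla L=0$. Moreover,
$$\Delta_{\mathbb S}\psi=\psi\Big(\frac{2a(2a-1)}{x_0^2}+\frac{a(a+1)}{x_1^2}-\frac{a(a+2)}{|y|^2}\Big).$$
Let $\mathcal W=\{x_1>0,\ |g|<\kappa\rho\}$, with $\kappa$ small. On $\mathcal W$ the expression above is negative near the poles and bounded elsewhere. So $\mathcal A\psi\le C\beta$ on $\mathcal W$. If $\tau$ is the exit time from $\mathcal W$, optional stopping gives
$$\mathbb P_x\Big(\sup_{s<t\wedge\tau}\psi(X_s)\ge K\Big)\le\frac{\psi(x)+C\beta t}K.\tag{15}$$
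If the exit occurs at a point where $L\le\ell\le\kappa^2/4$, then $\rho\le\sqrt\ell/\kappa\le1/2$ there. Hence the supremum of $\psi$ before the exit is at least $(\kappa^2/\ell)^{a/2}$.

*Conclusion.* Start in the non-empty open set
$$O=\{x\in\mathcal W:\psi<1/8,\ L<\kappa^2/8\}.$$
On the event above, an exit before time $\beta^{-3/4}$ forces $\psi\ge1$. By (15), this has probability at most $1/8+o(1)$. An exit during $[\beta^{-3/4},T]$ forces $\psi\gtrsim(\beta\log(1/\beta))^{-a/2}$. By (15) and the choice of $T$, this has probability $o(1)$.

So $x_1$ stays positive until time $T$ with probability at least $3/4$. Let $O'$ be the image of $O$ under $x_1\mapsto-x_1$. By symmetry, from $O'$ the coordinate $x_1$ stays negative with probability at least $3/4$. The two laws are therefore at distance at least $1/2$ until time $T$. In the original time variable, this is $T/\zeta=\lambda_e^{-(d+2)/8+o(1)}$. ∎
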